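\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\xdag}{x^\dagger}
\newcommand{\yd}{y^\delta}
\newcommand{\xbe}{x_{\beta,\eta}^\delta}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pen}{\mathcal{R}_\eta}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\none}[1]{\|#1\|_{\ell^1}}
\newcommand{\ntwo}[1]{\|#1\|_{\ell^2}}
\newcommand{\nY}[1]{\|#1\|_{Y}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf Optimal convergence rates of elastic-net regularization\\
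for linear inverse problems with quasi-sparse solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study elastic-net regularization of an ill-posed equation $Ax=y$ whose solution belongs to $\ell^1$ but need not be sparse. Chen, Hofmann and Zou proved, under a range condition on the basis, that the error is bounded by the slower of two rates. One of them comes from the decay of the solution components and the other from a classical source condition. We derive a sharper variational inequality, which needs only the injectivity of $A$ and is uniform in the weight $\eta$ between the two penalties. For a fixed weight, the source term disappears from the rate. For a balanced weight, decay and source smoothness work together, and the H\"older exponent of the $\ell^1$-error rises from $\min\{\frac{\mu}{\mu+\nu},\frac{2\theta}{\theta+1}\}$ to $\max\{\frac{\mu}{\mu+\nu},\frac{2\mu}{2\mu+1}\frac{\theta}{\theta+1}\}$. Here $\mu$, $\nu$ and $\theta\le1$ measure decay, ill-posedness and source smoothness. No method can guarantee a larger exponent under these assumptions. In contrast, $\ell^1$-regularization and the elastic net with a fixed weight cannot guarantee more than $\frac{\mu}{\mu+\nu}$ with any parameter choice. We give two a posteriori rules for the weight, each using a bound on only one of the two kinds of smoothness, and show that no method can adapt to both.
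\end{abstract}

\medskip
\noindent{\bf MSC2020 subject classification:} 65J20, 47A52, 49J40

\medskip
\noindent{\bf Keywords:} Linear ill-posed problems, elastic-net regularization, $\ell^1$-regularization, variational inequalities, order optimality, parameter choice.

\section{Introduction}\label{s1}

This paper deals with the stable solution of the operator equation
\begin{equation}\label{eq:opeq}
Ax=y,\qquad x\in\ell^2,\quad y\in Y,
\end{equation}
for an injective bounded linear operator $A$ from $\ell^2$ into a real Hilbert space $Y$. The range of $A$ is not closed, and instead of $y=A\xdag$ one observes data $\yd$ with
\begin{equation}\label{eq:noise}
\nY{\yd-y}\le\delta .
\end{equation}
The solution is \emph{quasi-sparse}: it belongs to $\ell^1$ and may have infinitely many nonzero components. Two methods are in common use for such solutions. The \emph{$\ell^1$-regularization} takes the minimizer $x_\gamma^\delta$ of
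\begin{equation}\label{eq:l1}
\tfrac12\nY{Ax-\yd}^2+\gamma\none{x},\qquad x\in\ell^1,
\end{equation}
and the \emph{elastic-net regularization} of Zou and Hastie \cite{ZH05} takes the minimizer $\xbe$ of
\begin{equation}\label{eq:net}
\tfrac12\nY{Ax-\yd}^2+\beta\,\Pen(x),\qquad \Pen(x):=\eta\none{x}+\tfrac12\ntwo{x}^2,\qquad x\in\ell^1 .
\end{equation}
We call $\beta,\gamma>0$ the regularization parameters and $\eta>0$ the weight.

Rates for \eqref{eq:l1} with quasi-sparse solutions go back to Burger, Flemming and Hofmann \cite{BFH13}, who assumed that the unit sequences satisfy
\begin{equation}\label{eq:range}
e^{(k)}=A^*f^{(k)}\quad\mbox{with}\quad f^{(k)}\in Y,\qquad k\in\N .
\end{equation}
This condition was weakened in \cite{FH15,FHV16} and removed by Flemming and Gerth \cite{FG18}. For operators obeying a two-sided Lipschitz estimate in a weighted $\ell^2$-norm, Miller and Hohage \cite{MH21} obtained minimax rates and converse results. A statistical counterpart is given in \cite{RBHR26}.

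The regularization theory of \eqref{eq:net} was begun by Jin, Lorenz and Schiffler \cite{JLS09}; see also \cite{IJT11} for general multi-parameter schemes. The source condition used in \cite{JLS09} forces $\xdag$ to be sparse. The quasi-sparse case was treated by Chen, Hofmann and Zou \cite{CHZ17}, whose main theorem is the result closest to the present work. Under \eqref{eq:range} and for a fixed weight, it bounds the $\ell^1$-error by $\Oh(\varphi(\delta)+\psi(\delta))$. Here $\varphi$ is the rate function of \cite{BFH13}, and $\psi$ measures how far $\xdag$ is from $\range(A^*)$. Suppose in particular that
\begin{equation}\label{eq:power}
\sum_{k=n}^\infty|\xdag_k|\le K_1n^{-\mu},\qquad \sum_{k=1}^n\nY{f^{(k)}}\le K_2n^\nu,\qquad n\in\N,
\end{equation}
with $\mu>0$ and, necessarily, $\nu\ge1$, and that
\begin{equation}\label{eq:source}
\xdag=(A^*A)^{\theta/2}w,\qquad \ntwo{w}\le K_3,
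\end{equation}
with $0<\theta\le1$. Then \cite{CHZ17} gives the rate $\Oh(\delta^\kappa)$ in $\ell^1$ and in $\ell^2$ with
\begin{equation}\label{eq:old}
\kappa=\min\Big\{\frac{\mu}{\mu+\nu},\ \frac{2\theta}{\theta+1}\Big\}.
\end{equation}
This bound is never better than the one known for $\ell^1$-regularization, and it may be much worse.

We show that the quadratic penalty in fact costs nothing, and that it can improve the rate considerably. Our main result, Theorem~\ref{thm:main}, holds for every injective $A$ and does not use \eqref{eq:range}. In the situation \eqref{eq:power}--\eqref{eq:source} it yields, for every fixed weight, the exponent
\[
\kappa_0:=\frac{\mu}{\mu+\nu}.
\]
With a weight depending on $\delta$, the same regularized solution attains in $\ell^1$ and $\ell^2$, respectively, the exponents
\begin{equation}\label{eq:new}
\kappa_1:=\max\Big\{\frac{\mu}{\mu+\nu},\ \frac{2\mu}{2\mu+1}\cdot\frac{\theta}{\theta+1}\Big\},\qquad
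\kappa_2:=\max\Big\{\frac{\mu}{\mu+\nu},\ \frac{\theta}{\theta+1}\Big\}.
\end{equation}
Both are the best that any method can guarantee under \eqref{eq:power}--\eqref{eq:source}. We also prove that $\ell^1$-regularization cannot guarantee more than $\kappa_0$ in $\ell^1$, however $\gamma$ is chosen. Thus the gain over the rates of \cite{BFH13,FHV16,FG18} cannot be recovered by a finer analysis of \eqref{eq:l1}.

The proof in \cite{CHZ17} adds two separate variational inequalities, one for each penalty. We allow each inequality to contain a remainder which the other one absorbs. A related effect is known in finite-dimensional regression, where the quadratic penalty relaxes restricted eigenvalue conditions \cite{Bun08,HvdG11}.

Section~\ref{s2} fixes the assumptions and introduces the rate functions. In section~\ref{s3} we derive error bounds for three choices of $\beta$, with constants that do not depend on the weight. Section~\ref{s4} treats the $\ell^1$-penalty. Section~\ref{s5} contains the main theorem, the rules for the weight and two examples. The matching lower bounds are proved in section~\ref{s6}.

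\section{Problem setting and rate functions}\label{s2}

All upper bounds are derived under the following hypotheses.

\begin{assumption}\label{ass}\leavevmode
\begin{itemize}
\item[(a)] The linear operator $A:\ell^2\to Y$ is bounded and injective, and its range is not closed.
\item[(b)] Equation \eqref{eq:opeq} has a solution $\xdag\in\ell^1\setminus\{0\}$.
\end{itemize}
\end{assumption}

Extended by $+\infty$ to $\ell^2$, the functionals \eqref{eq:l1} and \eqref{eq:net} are coercive, weakly lower semicontinuous and strictly convex. Hence they have unique minimizers.

We fix a number $\lambda\in(0,1)$, for instance $\lambda=1/2$. If \eqref{eq:range} holds, $\lambda=1$ is admitted as well. The letters $S$ and $T$ always denote finite, possibly empty, subsets of $\N$, and $a_+:=\max\{a,0\}$. Let $\Gamma_S\ge0$ be the smallest constant such that
\begin{equation}\label{eq:Gamma}
\sum_{k\in S}|h_k|\le\Gamma_S\nY{Ah}+\frac{1-\lambda}{2}\none{h}\qquad\mbox{for all }h\in\ell^1 .
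\end{equation}
Inequalities of this type underlie \cite{FHV16,FG18}. The finiteness of $\Gamma_S$ is essentially due to \cite{FG18}, and we include a short proof.

\begin{proposition}\label{pro:Gamma}
Each $\Gamma_S$ is finite, and $\Gamma_S\ge1/(2\|A\|)$ if $S\ne\emptyset$. Under \eqref{eq:range} we have $\Gamma_S\le\sum_{k\in S}\nY{f^{(k)}}$.
\end{proposition}

\begin{proof}
The last claim follows from $h_k=\langle f^{(k)},Ah\rangle_Y$. The lower bound follows by inserting $h=e^{(k)}$ with $k\in S$. Suppose that $\lambda<1$ and $\Gamma_S=\infty$. Then there are $h^{(j)}\in\ell^1$ with
\[
1=\sum_{k\in S}|h^{(j)}_k|>j\,\nY{Ah^{(j)}}+\frac{1-\lambda}{2}\none{h^{(j)}},\qquad j\in\N .
\]
This sequence is bounded in $\ell^2$. A weak accumulation point $h$ satisfies $Ah=0$ and $\sum_{k\in S}|h_k|=1$, which contradicts the injectivity of $A$.
\end{proof}

The decay of $\xdag$ will enter through the best $n$-term errors $\varepsilon_n:=\inf_{|T|\le n}\sum_{k\notin T}|\xdag_k|$ and through the functions
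\begin{equation}\label{eq:phi}
\varphi_\eta(t):=\inf_S\Big(\Gamma_S\,t+\sum_{k\notin S}\min\{|\xdag_k|,4\eta\}\Big),\qquad t\ge0,\quad 0<\eta\le\infty .
\end{equation}
The new feature of \eqref{eq:phi} is the truncation of the components at the level $4\eta$.

Source smoothness is measured as in \cite{Hof06}, by the distance function
\[
d(R):=\inf\{\ntwo{\xdag-A^*v}:\ \nY{v}\le R\},\qquad R\ge0 .
\]
Since $\range(A^*)$ is dense in $\ell^2$, we have $d(R)\to0$ as $R\to\infty$. We put
\begin{equation}\label{eq:psi}
\psi_\eta(t):=\inf_{R\ge0}\Big(Rt+\big(d(R)-\tfrac{\lambda\eta}{2}\big)_+^2\Big),\qquad t\ge0,\quad 0\le\eta<\infty .
\end{equation}

\begin{proposition}\label{pro:functions}\leavevmode
\begin{itemize}
\item[(a)] The functions $\varphi_\eta$ and $\psi_\eta$ are concave and nondecreasing in $t$, and they tend to zero as $t\to0$. Moreover, $\varphi_\eta(t)$ is concave and nondecreasing in $\eta$, and $\psi_\eta\le\psi_0$.
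\item[(b)] For all $t\ge0$,
\[
\min\Big\{\|\xdag\|_{\ell^\infty},4\eta,\frac{t}{2\|A\|}\Big\}\le\varphi_\eta(t)\le\none{\xdag},\qquad
\psi_0(t)\ge\min\Big\{\frac{\ntwo{\xdag}^2}{4},\frac{t\ntwo{\xdag}}{2\|A\|}\Big\}.
\]
\item[(c)] If \eqref{eq:source} holds with $0<\theta\le1$, then $\psi_0(t)\le2K_3^{2/(\theta+1)}\,t^{2\theta/(\theta+1)}$.
\end{itemize}
\end{proposition}

\begin{proof}
Concavity and monotonicity are preserved by infima. The limits follow from $\Gamma_S<\infty$, $\xdag\in\ell^1$ and $d(R)\to0$. This proves (a).

For the lower bound on $\varphi_\eta$, take an index $k$ at which $|\xdag_k|$ is maximal and distinguish the cases $k\in S$ and $k\notin S$. The upper bound comes from $S=\emptyset$. The bound on $\psi_0$ holds because $d(R)\ge\ntwo{\xdag}/2$ for $R\le\ntwo{\xdag}/(2\|A\|)$.

For (c), let $Q$ be the spectral projection of $A^*A$ belonging to $[\sigma^2,\infty)$, $\sigma>0$, and let $v:=A(A^*A)^{\theta/2-1}Qw$. Then $\nY{v}\le K_3\sigma^{\theta-1}$ and $\ntwo{\xdag-A^*v}\le K_3\sigma^\theta$. Hence $\psi_0(t)\le K_3\sigma^{\theta-1}t+K_3^2\sigma^{2\theta}$, and we take $\sigma=(t/K_3)^{1/(\theta+1)}$.
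\end{proof}

\begin{remark}\label{rem:CHZ}
The rate function in the main theorem of \cite[section~5]{CHZ17} is $g_\eta=2\eta\varphi+K\psi$, where
\[
\varphi(t)=\inf_{n\in\N}\Big(\sum_{k>n}|\xdag_k|+t\sum_{k\le n}\nY{f^{(k)}}\Big).
\]
If $\xdag\notin\range(A^*)$, then $K\psi(t)$ is a concave majorant of $2d(R_t)^2$, with $R_t$ defined by $R_t\,t=d(R_t)^2$. Otherwise $K\psi(t)=R_0t$ with $d(R_0)=0$. Choosing $S=\{1,\dots,n\}$ in \eqref{eq:phi} and $R=R_t$ or $R=R_0$ in \eqref{eq:psi}, we find
\[
\varphi_\eta\le\varphi_\infty\le\varphi\qquad\mbox{and}\qquad\psi_\eta\le\psi_0\le K\psi .
\]
\end{remark}

\section{Uniform error bounds under variational inequalities}\label{s3}

We use the error functional of \cite{CHZ17},
\[
E_\eta(x,z):=\eta\none{x-z}+\tfrac14\ntwo{x-z}^2 .
\]
It is symmetric and satisfies
\begin{equation}\label{eq:E}
E_\eta(x,z)\le2\big(E_\eta(x,u)+E_\eta(u,z)\big),\qquad
E_\eta\le E_{\eta'}\le\frac{\eta'}{\eta}E_\eta\quad\mbox{for }\eta\le\eta' .
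\end{equation}
In this section we assume the variational inequality
\begin{equation}\label{eq:vi}
\frac{\lambda}{2}E_\eta(x,\xdag)\le\Pen(x)-\Pen(\xdag)+g(\nY{A(x-\xdag)})\qquad\mbox{for all }x\in\ell^1,
\end{equation}
where $g:[0,\infty)\to[0,\infty)$ is concave, nondecreasing and positive on $(0,\infty)$. Write $r(\beta):=\nY{A\xbe-\yd}$. We consider the same three principles for choosing $\beta=\beta_*$ as \cite{CHZ17}.

\begin{itemize}
\item[TDP:] The two-sided discrepancy principle, with $1\le\tau_1\le\tau_2$, requires $\tau_1\delta\le r(\beta_*)\le\tau_2\delta$.
\item[SDP:] The sequential discrepancy principle, with $\tau>1$ and $0<q<1$, selects from a geometric sequence of ratio $q$ a value with $r(\beta_*)\le\tau\delta<r(\beta_*/q)$.
\item[LEP:] The Lepski\u{\i} principle uses a grid $\{\beta_0q^{-j}:j\ge0\}$ with $0<q<1$ and $0<\beta_0\le\delta^2/g(\delta)$, and the function $\Theta(\beta):=c_L\delta^2/\beta$ with $c_L\ge4/\lambda$. It selects the largest grid point $\beta$ such that $E_\eta(x^\delta_{\beta',\eta},\xbe)\le4\Theta(\beta')$ for all grid points $\beta'<\beta$.
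\end{itemize}

The value $c_L=17/2$ of \cite{CHZ17} is admissible for $\lambda\ge1/2$. All estimates below apply whenever the chosen principle returns a parameter. For TDP with $\tau_2>1$ this happens for every $\eta>0$ as soon as $(\tau_2+1)\delta<\nY{y}$. Indeed, $r$ is continuous by \cite[Theorem~2.1]{JLS09}, we have $r(\beta)^2\le\delta^2+2\beta\Pen(\xdag)$, and $r(\beta)=\nY{\yd}>\tau_2\delta$ for $\beta\eta\ge\|A^*\yd\|_{\ell^\infty}$.

It is well known that \eqref{eq:vi} implies rates for these principles \cite{HM12,CHZ17}. Since our weight will vary with $\delta$, we repeat the argument to make the constants explicit.

\begin{proposition}\label{pro:general}
If \eqref{eq:vi} holds, then $E_\eta(x^\delta_{\beta_*,\eta},\xdag)\le C_*\,g(\delta)$, where
\begin{equation}\label{eq:Cstar}
C_*:=\begin{cases}
\frac2\lambda(1+\tau_2)&\mbox{for TDP},\\[2pt]
\frac2\lambda\big(1+\tau+\frac{1}{q(\tau-1)}\big)&\mbox{for SDP},\\[2pt]
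10\,c_L/q&\mbox{for LEP}.
\end{cases}
\end{equation}
\end{proposition}

\begin{proof}
By minimality, $\Pen(\xbe)-\Pen(\xdag)\le(\delta^2-r(\beta)^2)/(2\beta)$. By concavity, $g(r+\delta)\le(1+r/\delta)g(\delta)$ for $r\ge0$. Hence, for every $\beta>0$,
\begin{equation}\label{eq:basic}
0\le\frac\lambda2E_\eta(\xbe,\xdag)\le\frac{\delta^2-r(\beta)^2}{2\beta}+\frac{r(\beta)+\delta}{\delta}\,g(\delta).
\end{equation}
This settles TDP.

For SDP, apply \eqref{eq:basic} at $\beta_*/q$ and divide by $r(\beta_*/q)+\delta$. Since $r(\beta_*/q)-\delta>(\tau-1)\delta$, we obtain $\delta^2/(2\beta_*)\le g(\delta)/(q(\tau-1))$. Now apply \eqref{eq:basic} at $\beta_*$.

For LEP, maximize the right-hand side of \eqref{eq:basic} over the value of $r(\beta)$. For $\beta\le\delta^2/g(\delta)$ this gives
\[
\frac\lambda2E_\eta(\xbe,\xdag)\le\frac{\delta^2}{2\beta}\Big(1+\frac{\beta g(\delta)}{\delta^2}\Big)^2\le\frac{2\delta^2}{\beta},
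\]
so that $E_\eta(\xbe,\xdag)\le\Theta(\beta)$. Let $\beta_+$ be the largest grid point not exceeding $\delta^2/g(\delta)$. By \eqref{eq:E} it passes the test in LEP, and thus $\beta_*\ge\beta_+$. Another use of \eqref{eq:E} yields
\[
E_\eta(x^\delta_{\beta_*,\eta},\xdag)\le2(4+1)\Theta(\beta_+)\le10\,c_L\,g(\delta)/q.\qedhere
\]
\end{proof}

\section{Estimates for $\ell^1$-regularization}\label{s4}

The first ingredient of the main theorem is a variational inequality for the $\ell^1$-norm with a quadratic remainder. The splitting into a finite part and a tail is taken from \cite{BFH13}, and the use of arbitrary index sets from \cite{FHV16,MH21}.

\begin{lemma}\label{lem:l1}
For $0<\eta\le\infty$ and all $x\in\ell^1$,
\begin{equation}\label{eq:vil1}
\lambda\none{x-\xdag}\le\none{x}-\none{\xdag}+2\varphi_\eta(\nY{A(x-\xdag)})+\frac{1}{8\eta}\ntwo{x-\xdag}^2 .
\end{equation}
\end{lemma}

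\begin{proof}
Put $h:=x-\xdag$. The triangle inequality gives
\[
|h_k|-|x_k|+|\xdag_k|\le2\min\{|h_k|,|\xdag_k|\}.
\]
Since $|h_k|\le4\eta+h_k^2/(16\eta)$, we also have
\[
\min\{|h_k|,|\xdag_k|\}\le\min\{|\xdag_k|,4\eta\}+\frac{h_k^2}{16\eta}.
\]
We use this for $k\notin S$ and \eqref{eq:Gamma} for the sum over $S$. The result is
\[
\none{h}-\none{x}+\none{\xdag}\le2\Gamma_S\nY{Ah}+(1-\lambda)\none{h}+2\sum_{k\notin S}\min\{|\xdag_k|,4\eta\}+\frac{\ntwo{h}^2}{8\eta}.
\]
Taking the infimum over $S$ proves \eqref{eq:vil1}.
\end{proof}

For $\eta=\infty$ the remainder vanishes, and \eqref{eq:vil1} leads in the usual way to the rate $\Oh(\varphi_\infty(\delta))$ for $\ell^1$-regularization. This contains the known rates. In \cite{FHV16,FG18} one has
\[
\sum_{k\in S}|h_k|\le\gamma_n\nY{Ah}+c\sum_{k\notin S}|h_k|
\]
for certain sets $S$ of size $n$, with constants $\gamma_n$ and $0\le c<1$. This means $\Gamma_S\le\gamma_n/(1+c)$ for $\lambda=(1-c)/(1+c)$. For linear operators and unit penalty weights, the assumption $\sum_ka_k^2h_k^2\le L^2\nY{Ah}^2$ of \cite{MH21} gives $\Gamma_S\le L(\sum_{k\in S}a_k^{-2})^{1/2}$, which is the estimate behind the variational inequality there.

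The function $\varphi_\infty$ makes no use of source conditions. The next proposition shows that this reflects the method itself: for compact operators, the worst-case error has a lower bound which ignores source smoothness. The proof uses the classical fact that basic solutions of linear programs are sparse.

\begin{proposition}\label{pro:l1lower}
Let $A$ be compact with singular values $s_1\ge s_2\ge\dots$, and let $n$ satisfy $2s_{n+1}\none{\xdag}\le\delta$. For every $\gamma>0$ there are data with \eqref{eq:noise} such that
\[
\none{x_\gamma^\delta-\xdag}\ge\varepsilon_n .
\]
If $\tau\ge1$ and $\tau\delta<\nY{y}$, then $\gamma$ and the data can be chosen so that, in addition, $\nY{Ax_\gamma^\delta-\yd}=\tau\delta$.
\end{proposition}

\begin{proof}
Let $x$ minimize \eqref{eq:l1} for the exact data $y$. Then $\none{x}\le\none{\xdag}$, and $\zeta:=A^*(y-Ax)/\gamma$ is a subgradient of the $\ell^1$-norm at $x$. Since $\zeta\in\ell^2$, the support $S$ of $x$ is finite.

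Choose $A_n$ of rank $n$ with $\|A-A_n\|=s_{n+1}$. Consider the polyhedron of all $z$ supported in $S$ with $A_nz=A_nx$ and $z_kx_k\ge0$ for all $k$. On this set the $\ell^1$-norm is linear and bounded below, so it attains its minimum at a vertex $z$. This vertex has at most $n$ nonzero components, and $\none{z}\le\none{x}$.

Put $\yd:=y+A(z-x)$. Then $\nY{\yd-y}\le s_{n+1}\ntwo{z-x}\le\delta$ and $\yd-Az=y-Ax$. Moreover, $\zeta$ is also a subgradient at $z$. Hence $x_\gamma^\delta=z$, and the error is at least $\varepsilon_n$.

The discrepancy of $z$ equals $\nY{y-Ax}$. This quantity depends continuously on $\gamma$, tends to zero as $\gamma\to0$, and equals $\nY{y}$ for large $\gamma$. It therefore takes the value $\tau\delta$.
\end{proof}

\section{Convergence rates for elastic-net regularization}\label{s5}

The second ingredient is the counterpart of Lemma~\ref{lem:l1} for the quadratic penalty, now with an $\ell^1$-remainder. For $\eta=0$ it is essentially the inequality used in \cite{CHZ17}.

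\begin{lemma}\label{lem:l2}
For $0\le\eta<\infty$ and all $x\in\ell^1$,
\begin{equation}\label{eq:vil2}
\tfrac14\ntwo{x-\xdag}^2\le\tfrac12\ntwo{x}^2-\tfrac12\ntwo{\xdag}^2+\psi_\eta(\nY{A(x-\xdag)})+\frac{\lambda\eta}{2}\none{x-\xdag}.
\end{equation}
\end{lemma}

\begin{proof}
With $h:=x-\xdag$ we have $\frac12\ntwo{h}^2=\frac12\ntwo{x}^2-\frac12\ntwo{\xdag}^2-\langle\xdag,h\rangle_{\ell^2}$. For each $R\ge0$, the definition of $d$ and the inequality $\ntwo{h}\le\none{h}$ give
\begin{align*}
-\langle\xdag,h\rangle_{\ell^2}&\le R\nY{Ah}+d(R)\ntwo{h}\\
&\le R\nY{Ah}+\tfrac{\lambda\eta}{2}\none{h}+\big(d(R)-\tfrac{\lambda\eta}{2}\big)_+\ntwo{h}\\
&\le R\nY{Ah}+\tfrac{\lambda\eta}{2}\none{h}+\big(d(R)-\tfrac{\lambda\eta}{2}\big)_+^2+\tfrac14\ntwo{h}^2 .
\end{align*}
It remains to take the infimum over $R$.
\end{proof}

From now on we fix one of TDP, SDP and LEP. For given data we write $x(\eta):=x^\delta_{\beta_*,\eta}$, where $\beta_*$ is selected by this principle for the weight $\eta$. The joint effect of decay and source smoothness is described by
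\begin{equation}\label{eq:Omega}
\Omega(\delta,\rho):=\inf_{S,T}\Big(\Gamma_S\,\delta+2\sqrt{|T|\,\rho}+\sum_{k\notin S\cup T}|\xdag_k|\Big).
\end{equation}
Here the components in $S$ are controlled by the operator and those in $T$ by the quadratic penalty. The choices $T=\emptyset$ and $S=\emptyset$ show that
\begin{equation}\label{eq:Omegamin}
\Omega(\delta,\rho)\le\min\Big\{\varphi_\infty(\delta),\ \inf_{n\in\N}\big(\varepsilon_n+2\sqrt{n\rho}\big)\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and put $G_\eta:=2\eta\,\varphi_\eta+\psi_\eta$. For every $\eta>0$ the variational inequality
\begin{equation}\label{eq:mainvi}
\frac\lambda2E_\eta(x,\xdag)\le\Pen(x)-\Pen(\xdag)+G_\eta(\nY{A(x-\xdag)})\qquad\mbox{for all }x\in\ell^1
\end{equation}
is valid. With the constant $C_*$ from \eqref{eq:Cstar}, which does not depend on $A$, $\xdag$, $\delta$ or $\eta$, we have
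\begin{equation}\label{eq:mainest}
E_\eta(x(\eta),\xdag)\le C_*\,G_\eta(\delta).
\end{equation}
This estimate has the following consequences.
\begin{itemize}
\item[(a)] \emph{Fixed weight.} For each $\eta_0>0$ there is a constant $C$ such that
\[
\none{x(\eta)-\xdag}\le C\,\varphi_\infty(\delta)\qquad\mbox{for all }\eta\ge\eta_0\mbox{ and }0<\delta\le1 .
\]
\item[(b)] \emph{Balanced weight.} For each $\rho\ge\psi_0(\delta)$ the equation $\eta\,\varphi_\eta(\delta)=\rho$ has exactly one solution $\eta>0$, and for this weight
\begin{equation}\label{eq:balanced}
\none{x(\eta)-\xdag}\le3C_*\,\Omega(\delta,\rho),\qquad \ntwo{x(\eta)-\xdag}^2\le12\,C_*\,\rho .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Multiply \eqref{eq:vil1} by $\eta$ and add \eqref{eq:vil2}. Each remainder is absorbed by the left-hand side of the other inequality, and we are left with
\[
\frac{\lambda\eta}{2}\none{x-\xdag}+\frac18\ntwo{x-\xdag}^2\le\Pen(x)-\Pen(\xdag)+G_\eta(\nY{A(x-\xdag)}).
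\]
Since $\lambda\le1$, this implies \eqref{eq:mainvi}. By Proposition~\ref{pro:functions}, the function $G_\eta$ is concave, nondecreasing and positive on $(0,\infty)$. Thus \eqref{eq:mainest} follows from Proposition~\ref{pro:general}.

(a) Choose $R_1$ with $d(R_1)\le\lambda\eta_0/2$. Then $\psi_\eta(\delta)\le R_1\delta$ for $\eta\ge\eta_0$, and \eqref{eq:mainest} gives
\[
\none{x(\eta)-\xdag}\le C_*\big(2\varphi_\infty(\delta)+R_1\delta/\eta_0\big).
\]
By Proposition~\ref{pro:functions}(b), the quotient $\delta/\varphi_\infty(\delta)$ is bounded for $0<\delta\le1$.

(b) The function $\eta\mapsto\varphi_\eta(\delta)$ is positive, nondecreasing, bounded and, by concavity, continuous on $(0,\infty)$. Hence $\eta\,\varphi_\eta(\delta)$ increases strictly and continuously from $0$ to $\infty$, and it takes the value $\rho>0$ exactly once. For this weight $G_\eta(\delta)\le3\rho$. Estimate \eqref{eq:mainest} now gives the $\ell^2$-bound, together with $\none{x(\eta)-\xdag}\le3C_*\rho/\eta$. For arbitrary $S$ and $T$ we have
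\[
\frac\rho\eta=\varphi_\eta(\delta)\le\Gamma_S\,\delta+4\eta|T|+\sum_{k\notin S\cup T}|\xdag_k| .
\]
The inequality remains true if $4\eta|T|$ is replaced by $\min\{4\eta|T|,\rho/\eta\}$, and this minimum is at most $2\sqrt{|T|\rho}$. Therefore $\rho/\eta\le\Omega(\delta,\rho)$.
\end{proof}

\begin{remark}
Under \eqref{eq:range}, Remark~\ref{rem:CHZ} gives $G_\eta\le g_\eta$. So \eqref{eq:mainest} contains the error estimate of \cite{CHZ17} up to a constant factor. The $\ell^1$-bound of that paper has the order $\varphi(\delta)+\psi(\delta)/\eta$. It can be brought down to $\varphi(\delta)$ by letting $\eta\to\infty$, but no weight makes it smaller. Part (a) reaches $\varphi_\infty\le\varphi$ at every fixed weight. By \eqref{eq:Omegamin}, the bound in part (b) is never of worse order than $\varphi_\infty$, and the second entry of that minimum does not involve the constants $\Gamma_S$ at all.
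\end{remark}

The weight in part (b) depends on both $\varphi_\eta$ and $\psi_0$. We now show that a bound for one of them suffices. Let $\rho\ge\psi_0(\delta)$, and let $\chi$ be a continuous nondecreasing function on $(0,\infty)$ with
\[
\chi(\eta)\ge\varphi_\eta(\delta)\qquad\mbox{and}\qquad\chi(2\eta)\le2\chi(\eta).
\]
Let $H$ be a finite set of consecutive integer powers of $2$. The following rules apply Lepski\u{\i}'s idea (cf.~\cite{Mat06}) to the weight. The first uses only $\rho$, and the second only $\chi$.

\begin{itemize}
\item[W1:] Take the largest $\eta\in H$ such that $E_{\eta'}(x(\eta),x(\eta'))\le12\,C_*\,\rho$ for all $\eta'\in H$ with $\eta'<\eta$.
\item[W2:] Take the smallest $\eta\in H$ such that $E_{\eta'}(x(\eta),x(\eta'))\le12\,C_*\,\eta'\chi(\eta')$ for all $\eta'\in H$ with $\eta'>\eta$.
\end{itemize}

\begin{proposition}\label{pro:adapt}
Let $\eta^\circ$ solve $\eta^\circ\chi(\eta^\circ)=\rho$, and assume $\min H\le\eta^\circ\le\max H$. If $\hat\eta$ is chosen by W1 or W2, then
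\[
\none{x(\hat\eta)-\xdag}\le120\,C_*\,\chi(\eta^\circ),\qquad\ntwo{x(\hat\eta)-\xdag}^2\le480\,C_*\,\rho .
\]
Moreover, $\chi(\eta^\circ)\le\max\{\chi(\eta),\rho/\eta\}$ for every $\eta>0$.
\end{proposition}

\begin{proof}
The last claim follows from monotonicity. For the others it suffices to prove $E_{\eta^\circ}(x(\hat\eta),\xdag)\le120\,C_*\rho$. By \eqref{eq:mainest},
\[
E_\eta(x(\eta),\xdag)\le3C_*\max\{\rho,\eta\chi(\eta)\}\qquad\mbox{for all }\eta>0 .
\]

For W1, let $\eta_+$ be the largest element of $H$ with $\eta_+\le\eta^\circ$. If $\eta'\le\eta_+$, then by \eqref{eq:E} both $E_{\eta'}(x(\eta'),\xdag)$ and $E_{\eta'}(x(\eta_+),\xdag)$ are at most $3C_*\rho$. So $\eta_+$ passes the test, and $\hat\eta\ge\eta_+$. Consequently
\[
E_{\eta^\circ}(x(\hat\eta),\xdag)\le2E_{\eta_+}(x(\hat\eta),\xdag)\le4\,(12+3)\,C_*\rho=60\,C_*\rho .
\]

For W2, let $\eta_-$ be the smallest element of $H$ with $\eta_-\ge\eta^\circ$. If $\eta'\ge\eta_-$, then $E_{\eta'}(x(\eta'),\xdag)\le3C_*\eta'\chi(\eta')$ and
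\[
E_{\eta'}(x(\eta_-),\xdag)\le\frac{\eta'}{\eta_-}\,3C_*\eta_-\chi(\eta_-)\le3C_*\eta'\chi(\eta').
\]
So $\eta_-$ passes the test, and $\hat\eta\le\eta_-$. Since $\eta_-\le2\eta^\circ$, we conclude that
\[
E_{\eta^\circ}(x(\hat\eta),\xdag)\le E_{\eta_-}(x(\hat\eta),\xdag)\le2\,(12+3)\,C_*\eta_-\chi(\eta_-)\le120\,C_*\rho .\qedhere
\]
\end{proof}

Rule W1 does not involve $\chi$, so it may be analyzed with $\chi(\eta)=\varphi_\eta(\delta)$. It then attains \eqref{eq:balanced} up to the factor $40$, without knowledge of the decay of $\xdag$ or of the constants $\Gamma_S$. In this case, for $\rho\le1$ and small $\delta$, Proposition~\ref{pro:functions}(b) shows that $\delta^2\le\eta^\circ\le\delta^{-2}$. A grid with $\Oh(\log(1/\delta))$ points is therefore enough.

\begin{example}[H\"older rates]\label{ex:hoelder}
Assume \eqref{eq:power} and \eqref{eq:source} with $0<\theta\le1$, and let $\delta\le1$. The choices $S=\{1,\dots,n\}$ and $S=\emptyset$ in \eqref{eq:phi} give
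\[
\varphi_\eta(\delta)\le\inf_{n\in\N}\big(K_1n^{-\mu}+\min\{K_2\delta n^\nu,4\eta n\}\big)\le K_4\min\{\delta^{\kappa_0},\eta^{\frac{\mu}{\mu+1}}\}=:\chi(\eta).
\]
By Proposition~\ref{pro:functions}(c) we may take $\rho=K_5\delta^{2\theta/(\theta+1)}$. Here $K_4$ and $K_5$ depend only on the exponents and on $K_1,K_2,K_3$. Choose
\begin{equation}\label{eq:etaapriori}
\eta=\delta^{\frac{2\theta}{\theta+1}-\kappa_1},
\end{equation}
with $\kappa_1$ from \eqref{eq:new}. Then $\rho/\eta=K_5\delta^{\kappa_1}$. Also $\chi(\eta)\le K_4\delta^{\kappa_1}$, because either $\kappa_1=\kappa_0$ or $\eta^{\mu/(\mu+1)}=\delta^{\kappa_1}$. Hence $G_\eta(\delta)=\Oh(\delta^{2\theta/(\theta+1)})$. From \eqref{eq:mainest} and $\ntwo{\cdot}\le\none{\cdot}$ we obtain
\begin{equation}\label{eq:hoelder}
\none{x(\eta)-\xdag}=\Oh(\delta^{\kappa_1}),\qquad\ntwo{x(\eta)-\xdag}=\Oh(\delta^{\kappa_2}).
\end{equation}
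By Proposition~\ref{pro:adapt}, the same orders are reached by W1 without knowledge of $\mu$ and $\nu$, and by W2 without knowledge of $\theta$. For a fixed weight, Theorem~\ref{thm:main}(a) gives $\Oh(\delta^{\kappa_0})$ without any source condition.

We have $\kappa_1>\kappa_0$ exactly when $\theta(2\nu-1)>2\mu+1$, and then the weight \eqref{eq:etaapriori} tends to zero. For instance, if $\mu=\theta=1$ and $\nu=5$, then \eqref{eq:old} gives $\kappa=1/6$, whereas $\kappa_1=1/3$ and $\kappa_2=1/2$.

If \eqref{eq:range} and the second condition in \eqref{eq:power} are dropped, the computation remains valid with $\kappa_0$ replaced by $0$. Thus the second entries of the maxima in \eqref{eq:new} are attained for \emph{every} injective operator.
\end{example}

\begin{example}[Backward heat conduction]
Let $\widetilde A=e^{\Delta}$ act on $Y=L^2(\R/\mathbb Z)$, let $U$ be the synthesis operator of the Haar basis in its natural order, and let $A=\widetilde AU$. The Haar wavelets are discontinuous, so \eqref{eq:range} fails and the theorem of \cite{CHZ17} does not apply. The singular values satisfy $s_{n+1}\le e^{-\pi^2n^2}$.

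Let $\xdag$ satisfy \eqref{eq:source} with $0<\theta\le1$, and assume that the smooth function $u=U\xdag$ is not constant. A wavelet coefficient of $u$ on level $j$ has modulus $\frac14\,2^{-3j/2}|u'(\xi)|$, for some $\xi$ in the support of the wavelet. Hence the first condition in \eqref{eq:power} holds with $\mu=1/2$. Since $|u'|$ is bounded away from zero on some interval, a fixed proportion of the $2^j$ coefficients on each large level has the exact order $2^{-3j/2}$. This gives $\varepsilon_n\ge c\,n^{-1/2}$ with $c>0$.

We apply Proposition~\ref{pro:l1lower} with $n$ of order $\sqrt{\log(1/\delta)}$. For every a priori choice of $\gamma$, and for the discrepancy principle, the worst-case $\ell^1$-error of $\ell^1$-regularization is at least a constant multiple of $(\log(1/\delta))^{-1/4}$. By Example~\ref{ex:hoelder}, the elastic net with $\eta=\delta^{3\theta/(2\theta+2)}$ has the $\ell^1$-error $\Oh(\delta^{\theta/(2\theta+2)})$.
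\end{example}

\section{Optimality of the convergence rates}\label{s6}

We now show that the exponents of Example~\ref{ex:hoelder} are sharp, and that the improvement over $\kappa_0$ requires both a vanishing weight and some a priori information. Throughout, $\mu>0$ and $\nu\ge1$. For a given operator, $\M_{\mu,\theta}$ denotes the set of all sequences satisfying the first condition in \eqref{eq:power} and condition \eqref{eq:source} with $K_1=K_3=1$. The worst-case error of an arbitrary map $F:Y\to\ell^2$ on a set $\M$ is
\[
\Delta_p(F,\M,\delta):=\sup\{\|F(\yd)-x\|_{\ell^p}:\ x\in\M,\ \nY{\yd-Ax}\le\delta\},\qquad p\in\{1,2\}.
\]

Let $D:=\{1,2,4,8,\dots\}$. The blocks $B_n:=\{n,\dots,2n-1\}$, $n\in D$, partition $\N$. We write $u_n$ for the indicator sequence of $B_n$ divided by $\sqrt n$.

\begin{lemma}\label{lem:block}
Let $q_j$ be unit vectors in $\ell^2$ with disjoint finite supports, such that each block meets at most one of the supports. Let $\sigma_j\in(0,1]$ tend to zero, and assume that
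\begin{equation}\label{eq:blockcond}
\sum_{k\in B_n}|[q_j]_k|\le\sigma_j\,n^\nu\qquad\mbox{for all $j$ and all }n\in D .
\end{equation}
Then the operator $A:=I-\sum_j(1-\sigma_j)\langle\cdot,q_j\rangle q_j$ on $Y=\ell^2$ satisfies Assumption~\ref{ass}(a), condition \eqref{eq:range}, and the second condition in \eqref{eq:power} with $K_2=4$.
\end{lemma}

\begin{proof}
The operator is self-adjoint. It multiplies $q_j$ by $\sigma_j$ and is the identity on the orthogonal complement of all $q_j$. This gives Assumption~\ref{ass}(a). If $k$ lies in the support of $q_j$, then $f^{(k)}=e^{(k)}+(\sigma_j^{-1}-1)[q_j]_k\,q_j$. For all other $k$ we have $f^{(k)}=e^{(k)}$. Therefore $\sum_{k\in B_n}\nY{f^{(k)}}\le n+n^\nu\le2n^\nu$. Summing over the blocks that meet $\{1,\dots,m\}$ gives at most $4m^\nu$.
\end{proof}

By the Cauchy--Schwarz inequality, \eqref{eq:blockcond} holds in particular if $\sigma_j\ge n^{1/2-\nu}$ for every block $B_n$ that meets the support of $q_j$. Our first lower bound combines such operators with the standard two-point argument.

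\begin{theorem}\label{thm:minimax}
Let $\theta>0$ and $p\in\{1,2\}$. There is an operator as in Lemma~\ref{lem:block} such that
\[
\Delta_p(F,\M_{\mu,\theta},\delta)\ge4^{-\mu}\,\delta^{\kappa_p}\qquad\mbox{for every map $F$ and all }0<\delta<1 .
\]
In particular, for $\theta\le1$ neither exponent in \eqref{eq:hoelder} can be improved by any method.
\end{theorem}

\begin{proof}
For $n\in D$ we set
\begin{align*}
q_n&:=u_n,&\sigma_n&:=\max\{n^{1/2-\nu},n^{-(\mu+1/2)/\theta}\},&x^{(n)}&:=2^{-\mu}n^{-\mu-1/2}q_n&&\mbox{if }p=1,\\
q_n&:=e^{(n)},&\sigma_n&:=\max\{n^{-\nu},n^{-\mu/\theta}\},&x^{(n)}&:=2^{-\mu}n^{-\mu}q_n&&\mbox{if }p=2.
\end{align*}
In both cases \eqref{eq:blockcond} holds. The sequence $x^{(n)}$ is supported in $B_n$ and satisfies
\[
\none{x^{(n)}}=\|x^{(n)}\|_{\ell^p}=(2n)^{-\mu},\qquad\sigma_n^{-\theta}\ntwo{x^{(n)}}\le1,\qquad\nY{Ax^{(n)}}=2^{-\mu}n^{-\mu/\kappa_p}.
\]
The first two relations show that $\pm x^{(n)}\in\M_{\mu,\theta}$. Let $n\in D$ be minimal with $n^{-\mu}\le\delta^{\kappa_p}$, so that $n^{-\mu}\ge2^{-\mu}\delta^{\kappa_p}$. The data $\yd=0$ are compatible with both $x^{(n)}$ and $-x^{(n)}$. For one of the two, the error of $F(0)$ is at least $(2n)^{-\mu}\ge4^{-\mu}\delta^{\kappa_p}$.
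\end{proof}

The next theorem concerns the methods \eqref{eq:l1} and \eqref{eq:net} themselves. The data in it do not depend on the parameters, so it covers every parameter choice, even one that knows $\xdag$.

\begin{theorem}\label{thm:barrier}
There are $A$ and $\xdag$ satisfying Assumption~\ref{ass}, \eqref{eq:range} and \eqref{eq:power}, with $\xdag\in\range[(A^*A)^{\theta/2}]$ for all $\theta>0$, and constants $c,\eta_0\in(0,1)$ with the following property. For each $0<\delta<1$ there are data with \eqref{eq:noise} such that, for all $\beta,\gamma,\eta>0$,
\begin{align}
\none{x_\gamma^\delta-\xdag}&\ge c\,\delta^{\kappa_0},\label{eq:low1}\\
\none{\xbe-\xdag}&\ge c\min\{\delta^{\kappa_0},\eta^{\frac{\mu}{\mu+1}}\},\label{eq:low2}\\
\none{\xbe-\xdag}&\ge c\min\Big\{1,\frac{\delta}{\eta\log^2\eta}\Big\}\qquad\mbox{if }\eta\le\eta_0 .\label{eq:low3}
\end{align}
\end{theorem}

\begin{proof}
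We construct two problems and take their direct sum, placing the first on the odd and the second on the even coordinates. Both functionals split over the two summands. The direct sum inherits \eqref{eq:range}, the source conditions and, with other constants, \eqref{eq:power}. The squared noise norms of the summands will be at most $\delta^2/3$ and $\delta^2/4$, so that \eqref{eq:noise} holds.

\emph{First summand.} For $n\in D$ with $n\ge2$, let $a_n$ and $b_n$ be the $\ell^2$-normalized indicator sequences of the two halves of $B_n$. Put
\[
p_n:=\frac{2a_n+b_n}{\sqrt5},\qquad q_n:=\frac{a_n-2b_n}{\sqrt5},\qquad\sigma_n:=n^{1/2-\nu},\qquad\xdag:=\sum_{n\in D,\,n\ge2}n^{-\mu-1/2}p_n,
\]
and let $A$ be the operator of Lemma~\ref{lem:block}. The part of $\xdag$ on $B_n$ has $\ell^1$-norm at most $n^{-\mu}$, which gives the required decay. Since $p_n\perp q_n$, we have $A\xdag=\xdag$, and so all source conditions hold. Let $N\in D$ be minimal with $N^{-\mu-\nu}\le\delta/2$, and set
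\[
\yd:=A\xdag+\sum_{n\in D,\,n\ge N}n^{-\mu-\nu}q_n .
\]
The squared norm of the noise is at most $\frac43(\delta/2)^2=\delta^2/3$.

The functional \eqref{eq:net} splits over the blocks. Fix $n\in D$ with $n\ge N$, and let $h$ be the part of $\xbe-\xdag$ on $B_n$. The problem on $B_n$ is invariant under permutations within each half. By uniqueness, its minimizer has the form $sa_n+tb_n$. In particular $\none{h}\ge\sqrt{n/2}\,\ntwo{h}$.

If $\min\{s,t\}\le0$, then $\ntwo{h}\ge n^{-\mu-1/2}/\sqrt5$. Otherwise all components on $B_n$ are positive, and we may differentiate in the direction $q_n$. The components of $q_n$ add up to $-\sqrt{n/10}$. With $\xi:=\langle h,q_n\rangle$ the optimality condition reads
\begin{equation}\label{eq:opt}
\sigma_n^2\big(\xi-n^{-\mu-1/2}\big)+\beta\big(\xi-\eta\sqrt{n/10}\big)=0 .
\end{equation}
Thus $\xi$ is a convex combination of $n^{-\mu-1/2}$ and $\eta\sqrt{n/10}$. In both cases we obtain
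\[
\none{h}\ge\frac{1}{\sqrt{20}}\min\{n^{-\mu},\eta n\}.
\]
Now take the smallest $n\in D$ with $n\ge N$ and $\eta n\ge n^{-\mu}$. It satisfies
\[
n\le2\max\{(2/\delta)^{1/(\mu+\nu)},\eta^{-1/(\mu+1)}\},
\]
and \eqref{eq:low2} follows. For the functional \eqref{eq:l1} the same argument applies, with the second term in \eqref{eq:opt} replaced by $-\gamma\sqrt{n/10}$. This gives $\xi\ge n^{-\mu-1/2}$, and the choice $n=N$ proves \eqref{eq:low1}.

\emph{Second summand.} We write sequences as pairs $(s,z)\in\R\times\ell^2$. Let $v\in\ell^2$ be the unit vector whose components are a positive multiple of $1/(\sqrt k\,\log(k+1))$. Put
\[
A(s,z):=(s,z-sv),\qquad\xdag:=(1,0),\qquad\yd:=\big(1,-(1+\tfrac\delta2)v\big).
\]
The noise has norm $\delta/2$. This operator has a bounded inverse. Hence $\xdag$ satisfies all source conditions, and the norms $\nY{f^{(k)}}$ are bounded.

Let $(s,z)$ minimize \eqref{eq:net}, and put $r:=1+\delta/2-s$. The residual is $(s-1,z+rv)$. Minimization with respect to $z_k$ gives
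\[
z_k=-\sgn(r)\,\frac{(|r|v_k-\beta\eta)_+}{1+\beta}.
\]
So $z_k+rv_k$ lies between $0$ and $rv_k$, and $\langle v,z+rv\rangle=tr$ for some $t\in[0,1]$.

If $|s-1|\ge1/2$, then \eqref{eq:low3} holds. Otherwise $s>1/2$ and $r<1$, and differentiation with respect to $s$ yields
\[
(1+t)\,r=\frac\delta2+\beta(s+\eta)\ge\frac{\delta+\beta}{2}.
\]
Hence $r\ge(\delta+\beta)/4$ and $\beta<4$. It follows that
\[
\none{z}\ge\frac{\delta}{5}\sum_{k=1}^\infty\Big(\frac{v_k}{4}-\eta\Big)_+\ge\frac{\delta\eta}{5}\,\#\{k:\ v_k\ge8\eta\}.
\]
For small $\eta$, the number of these indices is at least a constant multiple of $1/(\eta^2\log^2\eta)$. This proves \eqref{eq:low3}.
\end{proof}

\begin{remark}\label{rem:saturation}
By \eqref{eq:low1} and \eqref{eq:low2}, the number $\kappa_0$ is the exact worst-case exponent in $\ell^1$ for $\ell^1$-regularization and for the elastic net with weights bounded away from zero. This holds whatever the value of $\theta$. Both methods are therefore slower than the balanced elastic net whenever $\theta\le1$ and $\theta(2\nu-1)>2\mu+1$.

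The restriction $\theta\le1$ in Example~\ref{ex:hoelder} is also inherent in the method. Use \eqref{eq:low2} for $\eta\ge\delta^{(\mu+1)/(2\mu+1)}$ and \eqref{eq:low3} for smaller weights. For small $\delta$ this gives
\[
\inf_{\beta,\eta>0}\none{\xbe-\xdag}\ge\frac{c}{\log^2\delta}\;\delta^{\max\{\kappa_0,\frac{\mu}{2\mu+1}\}} .
\]
The exponent is the value of $\kappa_1$ at $\theta=1$. Consequently, for all $\theta>0$, the best exponent that the elastic net can guarantee in $\ell^1$ is $\kappa_1$ with $\theta$ replaced by $\min\{\theta,1\}$.
\end{remark}

Each of the rules W1 and W2 uses one piece of information on the solution. Our last result shows that, in general, no method can reach the exponent $\kappa_1$ when both $\mu$ and $\theta$ are unknown.

\begin{theorem}\label{thm:noadapt}
Let $0<\mu_1<\mu_2$, $0<\theta_2<\theta_1\le1$ and $\theta_2(2\nu-1)\ge2\mu_2+1$. There are an operator as in Lemma~\ref{lem:block} and a constant $c>0$ such that
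\[
\Delta_1(F,\M_{\mu_1,\theta_1}\cup\M_{\mu_2,\theta_2},\delta)\ge c\,\delta^{\frac{2\mu_1}{2\mu_1+1}\cdot\frac{\theta_2}{\theta_2+1}}
\]
for every map $F$ and all $0<\delta<1$. This exponent is strictly smaller than the value of $\kappa_1$ for either of the two classes.
\end{theorem}

\begin{proof}
Let $b:=(2\mu_2+1)/(2\mu_1+1)>1$. For $j\in\N$ put
\[
m_j:=4^j,\quad n_j:=2\cdot4^{\lceil jb\rceil},\quad\alpha_j:=m_j^{-\mu_2-1/2},\quad q_j:=\frac{u_{m_j}-u_{n_j}}{\sqrt2},\quad\sigma_j:=\alpha_j^{1/\theta_2}.
\]
All $m_j$ and $n_j$ are distinct elements of $D$. Since $m_j^b=\alpha_j^{-2/(2\mu_1+1)}$, we have
\begin{equation}\label{eq:nj}
2\,\alpha_j^{-2/(2\mu_1+1)}\le n_j\le8\,\alpha_j^{-2/(2\mu_1+1)} .
\end{equation}
The assumption on $\nu$ gives $\sigma_j\ge m_j^{1/2-\nu}\ge n_j^{1/2-\nu}$, so Lemma~\ref{lem:block} applies. For $0<c_0\le1$ consider
\[
x':=\tfrac12c_0\alpha_j(u_{m_j}+u_{n_j}),\qquad x'':=c_0\alpha_ju_{m_j}.
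\]
We have $Ax'=x'$ and $\ntwo{x'}\le1$. The support of $x'$ lies below $2n_j$, and by \eqref{eq:nj},
\[
\none{x'}\le c_0\alpha_j\sqrt{n_j}\le c_0\,8^{\mu_1+1/2}\,n_j^{-\mu_1}.
\]
The support of $x''$ lies below $2m_j$, and $\none{x''}=c_0m_j^{-\mu_2}$. Moreover, $x''$ is a sum of eigenvectors of $A$ with eigenvalues $1$ and $\sigma_j$, and $\sigma_j^{-\theta_2}\ntwo{x''}=c_0$. For a sufficiently small $c_0$, independent of $j$, we therefore have $x'\in\M_{\mu_1,\theta_1}$ and $x''\in\M_{\mu_2,\theta_2}$.

The difference $x''-x'=c_0\alpha_jq_j/\sqrt2$ satisfies
\[
\nY{A(x''-x')}\le\alpha_j^{(\theta_2+1)/\theta_2},\qquad\none{x''-x'}\ge\tfrac12c_0\alpha_j\sqrt{n_j}\ge\tfrac12c_0\,\alpha_j^{2\mu_1/(2\mu_1+1)} .
\]
Let $j$ be minimal with $\alpha_j\le\delta^{\theta_2/(\theta_2+1)}$, so that $\alpha_j\ge4^{-\mu_2-1/2}\delta^{\theta_2/(\theta_2+1)}$. The data $\yd=Ax'$ are compatible with both $x'$ and $x''$. For one of them the error of $F(\yd)$ is at least $\frac12\none{x''-x'}$, which proves the bound. The last claim holds because $\frac{2\mu}{2\mu+1}\cdot\frac{\theta}{\theta+1}$ increases strictly in $\mu$ and in $\theta$.
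\end{proof}

\section{Conclusions}

Letting each penalty absorb a remainder from the other gives a variational inequality for the elastic net which needs only injectivity and holds uniformly in the weight. With a fixed weight, the method keeps the rate $\varphi_\infty$ of $\ell^1$-regularization. With a balanced weight it also exploits classical source conditions. It can then raise the H\"older exponent, or even replace a logarithmic rate by a H\"older rate.

Under the power-type assumptions with $\theta\le1$, the resulting exponents are optimal in $\ell^1$ and in $\ell^2$, and the $\ell^1$-exponent of the method saturates at $\theta=1$. The weight can be selected from the data once one of the two kinds of smoothness is known, while adaptation to both is impossible in general. These optimality statements refer to the worst case over all operators satisfying \eqref{eq:power}. For a particular operator, faster rates may be available.

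\end{document}
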